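# The Stability Region of a Slotted Aloha Network with K-Exponential Backoff Need Not Be Monotone

Claude

*Autonomous unpublished manuscript*

**Abstract**—In slotted Aloha without backoff, lowering the arrival rates never makes a stable network unstable. We show that this can fail under $K$-exponential backoff, already for three nodes with independent Bernoulli arrivals. For $K=1$, any fixed number $n\ge2$ of nodes and any fixed initial transmission probabilities, we let the backoff factor $r$ grow. We find the limits of the stability region and of its largest subset that is closed under lowering the rates. Up to sets of zero volume, both are explicit boxes. For identical nodes with initial probability $p$, their sides are $p/(2n-1)$ and $p/(1+(n-1)\lfloor e(n-1)!\rfloor)$. So nearly silent neighbors can leave a node factorially less throughput than saturated ones. With sufficiently many identical nodes and large $r$, even scaling all rates down by a common factor can cause instability. Finally, let $r\ge2$ and $K\ge2$, with $r^K$ above an absolute constant; this includes binary backoff with a large cutoff. We give a stable network of three non-identical nodes that becomes unstable when one node is switched off.

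**Index Terms**—Erlang loss system, exponential backoff, monotonicity, slotted Aloha, stability region.

## I. Introduction

Nodes that share a collision channel compete for the same slots, so one expects each node to gain when the others have less to send. This expectation shapes how the stability region of a random access protocol is studied. Saturation is used as a worst case, and the boundary of the region is located by raising a rate until the queues start to grow.

For slotted Aloha with fixed transmission probabilities the expectation is correct, because a coupling makes every queue monotone in the arrivals. Such comparisons underlie the two-node results of Tsybakov and Mikhailov [2] and of Rao and Ephremides [3], and the conditions of Szpankowski [4] for more nodes. An asymptotically exact region for many nodes was obtained in [5].

Less is known when backoff is used. With infinitely many nodes, Aldous [6] proved that binary exponential backoff is unstable, and Goldberg and Lapinskas [7] extended this to all backoff protocols. With finitely many nodes and no cutoff, conditions for stability and instability were given in [8], [9]. Lee and Dai [10] treated a finite cutoff under a decoupling assumption.

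Several works analyze saturated nodes. Barletta and Borgonovo [11] and Combes, Mathieu and Bonald [12] studied recurrence of the backoff stages when there is no cutoff. In [11], the saturation throughput also serves as a sufficient condition for stability when the initial probability is below $1/r$. Ma, Misra and Rubenstein [13] studied the saturated protocol with one backoff stage. The limiting sum throughput $n/(2n-1)$ of identical saturated nodes appears in their work.

Our starting point is the paper of Farhadi and Ashtiani [1]. They approximated the stability region for a finite cutoff $K$ by coupled quasi-birth-death processes. They then compared protocols by the volume of the region and by the sum saturation throughput. We ask how much of this volume can be relied on: *if a rate vector is stable, does the network stay stable when some nodes send less?*

Non-monotone stability conditions are known for multiclass queueing networks [14]. We know of no earlier example for backoff on one collision channel with Bernoulli arrivals. The mechanism is simple. Busy neighbors collide with each other and back off together, which leaves long free periods. Light neighbors seldom meet each other, but each of them still interrupts a heavily loaded node. Our contributions are as follows.

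1) For $K=1$, any fixed $n\ge2$ and any fixed initial probabilities, we find the limit of the stability region and of its volume as $r\to\infty$.

2) In the same limit, we find the rate that a node is guaranteed whatever the rates of the others. For every $n\ge3$ it is strictly below the saturation throughput.

3) For $K=1$, sufficiently many identical nodes and large $r$, we show that a ray from the origin can leave the stability region and enter it again.

4) For all $r\ge2$ and $K\ge2$ with $r^K$ large enough, we give a three-node network that is destabilized by switching off one node.

Section II describes the network, and Section III develops the tools. Section IV treats $K=1$, and Section V treats $K\ge2$. Section VI evaluates the formulas, and Section VII concludes.

## II. Network Scenario

We use the model of [1]. Nodes $N_1,\dots,N_n$, $n\ge2$, have infinite buffers and share a slotted channel. At the start of a slot, $N_i$ has queue length $q_i$ and backoff stage $b_i\in\{0,\dots,K\}$, with $b_i=0$ if $q_i=0$. Throughout, $K\ge1$ and $r\ge2$.

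*1) The arrival process:* In each slot, $N_i$ first receives a packet with probability $\lambda_i\in[0,1)$, independently of everything else.

*2) The service process:* Each nonempty node then transmits independently with probability $p_ir^{-b_i}$, where $0<p_i\le1$. A lone transmitter delivers one packet and returns to stage $0$. If several nodes transmit, each of them moves to stage $\min(b_i+1,K)$.

The state $(\boldsymbol q,\boldsymbol b)$ is a Markov chain, and the empty state can be reached from every state. The network is *stable* if the mean time to reach it is finite from every state. Node $N_i$ is *overloaded* if $\liminf_t \mathbb E q_i(t)/t>0$ when the network starts empty. Overload excludes stability.

Let $SR$ be the set of stable rate vectors. The *guaranteed region* is
$$GR=\{\boldsymbol\lambda:\ \boldsymbol\lambda'\in SR\text{ whenever }\boldsymbol 0\le\boldsymbol\lambda'\le\boldsymbol\lambda\},$$
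where vector inequalities are coordinatewise. We call $SR$ *monotone* if $SR=GR$. We write
$$s=1/r,\qquad P=\sum_jp_j,\qquad p_*=\min_jp_j,\qquad \rho_i=\frac{p_i}{P-p_i}.$$
Also, $[n]=\{1,\dots,n\}$, $D+j=D\cup\{j\}$ and $D-j=D\setminus\{j\}$.

## III. Analytical Model for the Network

### A. Reduction to stationary laws

We allow the value $q_i=\infty$, which never changes and describes a *saturated* node. The enlarged state space is compact, and the transition operator preserves continuous functions. So, as $T\to\infty$, every limit point of the averaged laws of the first $T$ states is stationary, even if the initial state depends on $T$.

Below, a *stationary law* is one of this enlarged chain. It is *pure* if the set of saturated nodes is deterministic. Every stationary law is a mixture of pure ones.

In a stationary law, let $\theta_i$ be the probability that $N_i$ succeeds in a slot, and let $x_i=\Pr(b_i=0)$. If $q_i$ is almost surely finite, stationarity of $\min(q_i,m)$ with $m\to\infty$ gives $\theta_i=\lambda_i$. Stage $0$ is entered and left at equal rates, so $\theta_i$ also equals the rate of stage-$0$ transmissions of $N_i$. Hence
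$$\theta_i\le p_ix_i,\quad\text{with equality if $N_i$ is saturated.}\tag{1}$$

The following criterion is a form of the induced-chain method of [15].

**Theorem 1.** *(a) If $\sum_i\theta_i>\sum_i\lambda_i$ in every pure stationary law with at least one saturated node, then the network is stable. In particular, it suffices that $p_ix_i>\lambda_i$ for all $i$ in every stationary law.*

*(b) If $\theta_i<\lambda_i$ in every stationary law with $\boldsymbol\theta\le\boldsymbol\lambda$, then $N_i$ is overloaded.*

*Proof.* (a) The states with an infinite queue form a compact invariant set. On this set, let $d_T$ be the maximum expected number of arrivals minus departures in $T$ slots. Suppose that $d_T\ge0$ for all $T$. Averaging from maximizing states then gives a stationary law on this set with $\sum\theta_i\le\sum\lambda_i$, contrary to the hypothesis. So $d_T<0$ for some $T$.

A queue longer than $T$ behaves for $T$ slots like an infinite one. Hence the $T$-step drift of $\sum q_i$ is at most $d_T$ outside a finite set. By Foster's criterion, this set is reached in finite mean time, and therefore so is the empty state. The last assertion follows from (1).

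(b) Start from the empty state, and take times along which $\mathbb Eq_i(t)/t$ tends to its lower limit and the averaged laws converge. The limit law is stationary. It satisfies $\boldsymbol\theta\le\boldsymbol\lambda$, because departures cannot exceed arrivals. The lower limit is thus $\lambda_i-\theta_i>0$. ∎

### B. A balance equation for one backoff stage

Let $K=1$. We call a node *awake* in stage $0$ and *asleep* in stage $1$. In a given slot, let $Z$ be the set of sleeping nodes, let $W\subseteq Z$ be those that transmit, and put $Y=Z\setminus W$. Let $\Gamma$ be the set of colliding nodes, which is empty if there is no collision. Then $\Gamma\cap Y=\emptyset$, and the next sleeping set is $Y\cup\Gamma$.

For a function $F$ on subsets of $[n]$, define
$$\mathcal LF(Z)=\sum_{j\in Z}p_j[F(Z-j)-F(Z)],\qquad \Delta F=F(Y\cup\Gamma)-F(Y).$$

**Theorem 2.** *Let $K=1$, and suppose that adding one element to a set changes $F$ by at most $1$ in absolute value. In every stationary law,*
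$$\big|\mathbb E\,\mathcal LF(Z)+r\,\mathbb E\,\Delta F\big|\le sn^2.\tag{2}$$
*Moreover, for $j\ne k$ with $\lambda_j\lambda_k>0$,*
$$\Pr(N_j\text{ and }N_k\text{ are awake})\le\frac{s}{p_*\lambda_j\lambda_k}.\tag{3}$$

*Proof.* Given the state, each $j\in Z$ lies in $W$ independently with probability $sp_j$. The quantities $F(Y)-F(Z)$ and $\sum_{j\in W}[F(Z-j)-F(Z)]$ differ by at most $2(|W|-1)^+\le|W|(|W|-1)$, whose mean is at most $s^2n^2$. The second quantity has mean $s\,\mathbb E\mathcal LF(Z)$. By stationarity, the first has mean $-\mathbb E\Delta F$. This proves (2).

If $N_j$ and $N_k$ are awake, they collide with probability at least $p_j\lambda_jp_k\lambda_k$. But $N_j$ falls asleep at the rate at which it wakes, which is at most $sp_j$. This proves (3). ∎

### C. An auxiliary loss system

Fix $i$ and put $J=[n]-i$. Consider a loss system with Poisson arrivals of rate $p_i$ and one exponential server of rate $p_j$ for each $j\in J$. A customer takes the fastest free server, with ties broken in a fixed order, and is lost if all servers are busy. Let $B_i$ be the stationary probability that all are busy.

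Customers represent the retransmissions of $N_i$, and busy servers represent sleeping neighbors. Each customer puts one neighbor to sleep. A lost customer corresponds to $N_i$ finding the channel free.

The next theorem expresses the optimality of the fastest-server rule, which goes back to Derman, Lieberman and Ross [16]. We prove the form that we need. For a function $f$ on subsets of $J$, put
$$\Phi(D)=\min\Big\{f(D)+1,\ \min_{l\in J\setminus D}f(D+l)\Big\}.$$

**Theorem 3.** *There is an $f$ such that, for $h\in\{f,\Phi\}$ and $j,k\in J\setminus D$,*
$$0\le h(D+j)-h(D)\le1,\qquad h(D+j)\le h(D+k)\ \text{ if }p_j\ge p_k,\tag{4}$$
*and, for every $D\subseteq J$,*
$$p_i[\Phi(D)-f(D)]+\sum_{j\in D}p_j[f(D-j)-f(D)]=p_iB_i.\tag{5}$$

*Proof.* First, (4) passes from $f$ to $\Phi$, by the following comparisons.

- Each term in the minimum for $\Phi(D+j)$ is at least the corresponding term for $\Phi(D)$.
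- We have $\Phi(D+j)\le f(D+j)+1\le f(D)+2$, and $\Phi(D+j)\le f(D+l)+1$ for $l\notin D+j$. Hence $\Phi(D+j)\le\Phi(D)+1$.
- If $p_j\ge p_k$, each term for $\Phi(D+k)$ is at least the corresponding term for $\Phi(D+j)$. The term $f(D+j+k)$ is common to both.

Now put $f_0=0$ and
$$Pf_{t+1}(D)=p_i\Phi_t(D)+\sum_{l\in J}p_lf_t(D-l).$$
Averaging preserves the first property in (4). For the second, compare $Pf_{t+1}(D+k)$ with $Pf_{t+1}(D+j)$. The terms $l=j,k$ contribute the difference
$$p_j[f_t(D+k)-f_t(D)]-p_k[f_t(D+j)-f_t(D)]\ge0,$$
and the other terms are ordered by induction.

So every $f_t$ satisfies (4), and for $D\ne J$ the minimum in $\Phi_t(D)$ is attained at the fastest free server. Thus $f_t(D)$ is the expected number of losses in $t$ steps of the loss system, uniformized at rate $P$ and started with busy set $D$. This chain is finite, irreducible and aperiodic. Hence $f_t-tp_iB_i/P$ converges, and its limit satisfies (4) and (5). ∎

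## IV. Stability Region of the Network with One Backoff Stage

In this section $K=1$. The two rates that govern the network are
$$S_i=\frac{p_i\rho_i}{1+\sum_j\rho_j},\qquad G_i=\frac{p_i\rho_i}{\rho_i+1/B_i}.\tag{6}$$
We begin with arrival rates that are all large compared with $r^{-1/2}$.

**Theorem 4.** *If $\lambda_{\min}=\min_j\lambda_j>0$, then in every stationary law and for every $i$,*
$$|p_ix_i-S_i|\le\frac{2n^4}{r\,p_*^2\lambda_{\min}^2}.\tag{7}$$

*Proof.* Let $\pi_0$, $\pi_i$ and $\varepsilon$ be the probabilities that no node, only $N_i$, and at least two nodes are awake. By (3), $\varepsilon\le n^2s/(2p_*\lambda_{\min}^2)$.

Let $A$ be the event that $\Gamma\ne\emptyset$ and $|Y|\le n-3$. For $F(Z)=(n-2-|Z|)^+$ we have $\mathbb E\mathcal LF\le n\varepsilon$ and $\Delta F\le-\mathbf 1_A$. So (2) gives $r\Pr(A)\le n\varepsilon+sn^2$.

Next take $F(Z)=\mathbf 1\{Z=[n]-i\}$. Then $\mathbb E\mathcal LF=p_i\pi_0-(P-p_i)\pi_i$. Since a collision involves at least two nodes, $0\le\Delta F\le\mathbf 1_A$. By (2),
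$$\pi_i=\rho_i\pi_0+e_i,\qquad |e_i|\le(n\varepsilon+2sn^2)/p_*.$$
Using $\pi_0+\sum_j\pi_j=1-\varepsilon$, we get
$$\pi_i=\frac{S_i}{p_i}\Big(1-\varepsilon-\sum_je_j\Big)+e_i.$$
Finally, $\pi_i\le x_i\le\pi_i+\varepsilon$ and $S_i\le p_i$. Hence $|x_i-S_i/p_i|\le\varepsilon+n\max_j|e_j|$, which implies (7). ∎

When all nodes are saturated, the arrivals play no role and (7) holds with $\lambda_{\min}$ replaced by $1$. So $S_i$ is the limiting saturation throughput of $N_i$. The next theorem shows that the worst case for $N_i$ is instead $G_i$, and that light neighbors produce it.

**Theorem 5.** *Fix $i$ and put $J=[n]-i$.*

*(a) For any arrival rates and every stationary law,*
$$p_ix_i\ge G_i-\frac{n^2}{rp_*}.\tag{8}$$

*(b) Suppose that all rates are positive. Let $\ell$ and $u$ be the smallest and largest of the $\lambda_j$, $j\in J$. Let $v$ be the largest ratio $\lambda_k/\lambda_j$ with $j,k\in J$ and $p_j>p_k$, or $0$ if there is no such pair. In every stationary law with $\boldsymbol\theta\le\boldsymbol\lambda$,*
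$$\theta_i\le G_i+\frac{12n^3}{p_*^4}\left[ru^2+\frac1{\lambda_i^2}\Big(\frac1{r\ell}+v\Big)\right].\tag{9}$$

*Proof.* With $f$ and $\Phi$ from Theorem 3, define
$$F(Z)=\begin{cases}f(Z-i),&i\in Z,\\ \Phi(Z),&i\notin Z.\end{cases}$$
Theorem 2 applies, by (4) and $f\le\Phi\le f+1$. Put $P_J=P-p_i$. If $i\in Z$, then $\mathcal LF(Z)=p_iB_i$ by (5). If $i\notin Z$, then $-P_J\le\mathcal LF(Z)\le0$. Moreover, $\mathcal LF(J)=-P_J$, because $\Phi(J-j)=f(J)$ and $\Phi(J)=f(J)+1$.

The key fact is that no collision decreases $F$. If $i\notin\Gamma$, this follows from (4). If $i\in\Gamma$, then $\Gamma$ also contains some $k\in J$, and
$$F(Y\cup\Gamma)\ge f(Y+k)\ge\Phi(Y)=F(Y).\tag{10}$$
So $0\le\Delta F\le n$.

(a) By (2), $p_iB_i(1-x_i)-P_Jx_i\le sn^2$. Since $G_i/p_i=p_iB_i/(P_J+p_iB_i)$, this gives (8).

(b) We may assume $\ell\ge s$, since otherwise (9) is trivial. By (3), the probability that $i\notin Z$ and $Z\neq J$ is at most $(n-1)s/(p_*\lambda_i\ell)$. The other half of (2) therefore gives
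$$(P_J+p_iB_i)x_i\le p_iB_i+\frac{P_J(n-1)s}{p_*\lambda_i\ell}+r\,\mathbb E\Delta F+sn^2.\tag{11}$$
Equality holds in (10) if $\Gamma=\{i,k\}$ and $p_k$ is maximal on $J\setminus Y$. So $\Delta F>0$ only in two cases:

1. Two nodes of $J$ transmit.
2. $\Gamma=\{i,k\}$, and some $j\in J\setminus Y$ has $p_j>p_k$.

Call a node *ready* if it is awake and nonempty at the start of the slot. Call it *triggered* if it receives a packet or belongs to $W$, and *active* if it is ready or triggered. A node that transmits, or that is ready in the next slot, must be active.

Given the state, the triggers are independent, and that of $k\in J$ has probability at most $2\lambda_k$. Stage-$0$ transmissions have rate $\theta_k\le\lambda_k$, so $N_k$ is ready with probability at most $\lambda_k/p_*$. Hence it is active with probability at most $3\lambda_k/p_*$.

*Case 1.* Fix distinct $j,k\in J$. Let $E$ be the event that both are active, and $R\subseteq E$ the event that both are ready. On $E\setminus R$ one of them is triggered, so $\Pr(E\setminus R)\le12\lambda_j\lambda_k/p_*$.

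The event $R$ can hold in the next slot only if $E$ holds now. From $R$, the two nodes collide with probability at least $p_*^2$. By stationarity, $p_*^2\Pr(R)\le\Pr(E\setminus R)$, and so
$$\Pr(E)\le24\lambda_j\lambda_k/p_*^3.\tag{12}$$

*Case 2.* Fix $j,k\in J$ with $p_j>p_k$. Let $E'$ be the event that $i,j\notin Y$ and $N_k$ is active. Let $R'\subseteq E'$ be the event that $N_i,N_j$ are awake and $N_k$ is ready. On $E'\setminus R'$, either one of $i,j$ lies in $W$, or both are awake and $N_k$ is triggered. By (3),
$$\Pr(E'\setminus R')\le\frac{6s\lambda_k}{p_*}+\frac{2s\lambda_k}{p_*\lambda_i\lambda_j}\le\frac{8s\lambda_k}{p_*\lambda_i\lambda_j}.$$
Again, $R'$ can hold in the next slot only if $E'$ holds now. From $R'$, nodes $N_i$ and $N_k$ collide with probability at least $p_*^2\lambda_i$. Hence $\Pr(E')\le16sv/(p_*^3\lambda_i^2)$.

Each case involves at most $n^2/2$ pairs. Therefore
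$$r\,\mathbb E\Delta F\le \frac{n^3}{p_*^3}\Big(12ru^2+\frac{8v}{\lambda_i^2}\Big).$$
Substituting in (11), and using (1) and $P_J\ge p_*$, proves (9). ∎

We can now describe both regions.

**Theorem 6.** *Let $K=1$. Fix $n\ge2$, the probabilities $p_1,\dots,p_n$, and $\boldsymbol\lambda\in(0,1)^n$. Statements (a) and (b) hold for all sufficiently large $r$.*

*(a) If $\lambda_i<S_i$ for all $i$, then $\boldsymbol\lambda\in SR$. If $\lambda_i>S_i$ for some $i$, then $N_i$ is overloaded.*

*(b) If $\lambda_i<G_i$ for all $i$, then $\boldsymbol\lambda\in GR$. If $\lambda_i>G_i$ for some $i$, then $N_i$ is overloaded after the other rates are lowered to suitable positive values below $r^{-1/2}$.*

*(c) As $r\to\infty$, $\operatorname{vol}(SR)\to\prod_iS_i$ and $\operatorname{vol}(GR)\to\prod_iG_i$.*

*(d) If $n=2$, then $G_i=S_i$. If $n\ge3$, then $G_i<S_i$ for every $i$, so $SR$ is not monotone once $r$ is large enough.*

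*Proof.* Part (a) follows from (1) and Theorems 1 and 4. The first half of (b) follows from Theorem 1(a) and (8), which is uniform in the rates.

For the second half of (b), replace each $\lambda_j$, $j\ne i$, by $r^{-\kappa_j}$. Choose $1/2<\kappa_j<1$, with $\kappa_j<\kappa_k$ whenever $p_j>p_k$. Then $ru^2$, $1/(r\ell)$ and $v$ all tend to $0$. So (9) and Theorem 1(b) show that $N_i$ is overloaded.

The set $SR$ is Borel, because mean hitting times are increasing limits of polynomials in $\boldsymbol\lambda$. The set $GR$ is Lebesgue measurable, because it is closed under lowering coordinates. Part (c) now follows by dominated convergence.

For (d), consider the state $J-j$ of the loss system. It is left at rate $P-p_j$ and entered from $J$ at rate $p_j$. So its probability is at least $\rho_jB_i$, and
$$\frac1{B_i}\ge1+\sum_{j\in J}\rho_j.$$
For $n=2$ this is an equality. For $n\ge3$ it is strict, because the empty set is a further state of positive probability. Now compare the denominators in (6). ∎

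For identical nodes, $p_i=p$, Erlang's formula gives $1/B_i=\sum_{k=0}^{n-1}(n-1)!/k!=\lfloor e(n-1)!\rfloor$. Thus (6) becomes
$$S=\frac p{2n-1},\qquad G=\frac p{1+(n-1)\lfloor e(n-1)!\rfloor}.\tag{13}$$
The ratio $S/G$ grows factorially, while the constants in (7) and (9) are polynomial in $n$. This leads to instability under a proportional reduction of all rates.

**Theorem 7.** *Let $K=1$ and $p_i=p$ for all $i$. Suppose that $G<p^6S^3/(1536n^7)$. This holds for each $p$ when $n$ is large, and for $p=1$ when $n\ge19$. Then, for all sufficiently large $r$, there are a vector $\boldsymbol\lambda$ and numbers $0<t'<t<1$ such that $t'\boldsymbol\lambda$ and $\boldsymbol\lambda$ are stable, while $N_1$ is overloaded at $t\boldsymbol\lambda$.*

*Proof.* Put $y^2=8n^4/(p^2S)$ and $t=p^6S^2/(384n^7)$. Let $\lambda_1=S/2$, and let $\lambda_j=y/\sqrt r$ for $j>1$. For large $r$, all rates are at most $S/2$ and the right side of (7) equals $S/4$. So $\boldsymbol\lambda$ is stable.

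At $t\boldsymbol\lambda$, we have $v=0$ in (9) for $i=1$. The error term there tends to $12n^3t^2y^2/p^4=tS/4$. The hypothesis says that $G<tS/4$. So $\theta_1<tS/2=t\lambda_1$ for large $r$, and $N_1$ is overloaded. Finally, (8) shows that $t'\boldsymbol\lambda$ is stable for small $t'$. ∎

## V. Stability Region of the Network with Several Backoff Stages

For $K\ge2$ we use three nodes with different roles. Node $N_1$ is heavily loaded, and $N_3$ transmits rarely. Without $N_2$, the free slots are scattered, and $N_3$ is soon driven back to the cutoff stage after each success. A light node $N_2$ occasionally captures the channel, drives $N_1$ to the cutoff stage, and then runs out of packets. This leaves a long free period that $N_3$ can use.

**Theorem 8.** *There is an absolute constant $M_0$ with the following property. Let $r\ge2$, $K\ge2$ and $M=r^K\ge M_0$. Then the three-node network with*
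$$(p_1,p_2,p_3)=\big(1,\,1,\,M^{-7/8}\big),\qquad \boldsymbol\lambda=\Big(0.98,\ \frac1{100r},\ M^{-29/16}\Big)$$
*is stable. If $\lambda_2$ is replaced by $0$, then $N_3$ is overloaded.*

*Proof.* See the Appendix. ∎

Theorems 6 and 8 together cover every $r\ge2$ and $K\ge1$ for which $r^K$ exceeds an absolute constant. In each such case, some three-node network has a non-monotone stability region.

## VI. Numerical Results

All values in this section come from the formulas above, not from simulation. Table I evaluates (13) for $p=1$. Its last column does not depend on $p$.

**Table I.** Limits as $r\to\infty$ for identical nodes, $K=1$.

| $n$ | Saturation rate $S$ | Guaranteed rate $G$ | $\operatorname{vol}(GR)/\operatorname{vol}(SR)$ |
|---|---|---|---|
| 2 | 1/3 | 1/3 | 1 |
| 3 | 1/5 | 1/11 | $9.4\times10^{-2}$ |
| 4 | 1/7 | 1/49 | $4.2\times10^{-4}$ |
| 5 | 1/9 | 1/261 | $4.9\times10^{-8}$ |

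For three identical nodes and large $r$, more than 90% of the stability region, by volume, can be destabilized by lowering rates. For $n=4$, the value $4S=4/7$ agrees with the maximum sum saturation throughput $0.571$ reported in [1]. In the same limit, each node is guaranteed only one seventh of its share.

The bounds also give a finite example. Take $n=3$, $K=1$, $p=1$ and $r=10^8$. By (7), the vector $(0.19,0.19,0.19)$ is stable. Now lower the last two rates to $\ell=3\times10^{-6}$. Here $B_1=1/5$, and we may take $f=0,\,1/5,\,3/5$ on sets of size $0,1,2$. So $\Delta F\le7/5$, and (11) and (12) give
$$\frac{11}5x_1\le\frac15+\frac4{0.19\,r\ell}+33.6\,r\ell^2+\frac9r<0.301.$$
Hence $\theta_1<0.14$, and $N_1$ is overloaded.

Lowering the two rates one at a time shows that some line parallel to an axis has an unstable point below a stable one. A search that stops at the first instability, as in the simulations of [1], can therefore miss part of the region when $r$ is large.

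## VII. Conclusion

Under $K$-exponential backoff, less traffic can make a stable network unstable. For $K=1$ and $r\to\infty$, we determined the stability region and the guaranteed region, up to sets of zero volume, for every fixed number of nodes and all initial probabilities. The first is set by the saturation throughputs and the second by a loss system. They differ whenever $n\ge3$. For $K\ge2$ and large $r^K$, we gave a counterexample with three non-identical nodes.

Our constants are not optimized, and the values of $r^K$ that the proofs require are far above practical ones. We have not determined the smallest backoff factor at which monotonicity fails. We also leave open whether it can fail for two nodes, or for identical nodes with $K\ge2$.

## Appendix: Proof of Theorem 8

Put $\eta=p_3=M^{-7/8}$, so that $\lambda_3=\eta M^{-30/32}$. The letters $c,C$ denote positive absolute constants that may change from line to line. We take $M$ large, and $o(1)$ refers to $M\to\infty$, uniformly in $r$ and $K$. We use
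$$r\le M^{1/2},\qquad K\le\log_2M,\qquad \eta r\le M^{-3/8},\qquad \lambda_1^K\ge M^{-1/32}.$$
The last inequality holds because $0.98^{32}>1/2$.

In a stationary law, let $\alpha_k$ be the rate of stage-$k$ transmissions of $N_3$. Flow balance gives $\alpha_k\le\alpha_0=\theta_3$ for $k<K$. Also, $\alpha_K\le\eta/M$.

**Lemma 1.** *If $N_2$ is absent, then $\theta_3\le2\eta M^{-31/32}$ in every stationary law.*

*Proof.* Put $\alpha=\sum_k\alpha_k\le K\theta_3+\alpha_K$. For $k\ge1$, let $\gamma_k=r^{-k}\Pr(b_1=k)$ be the rate of stage-$k$ transmissions of $N_1$. Each of them collides with probability at most $\eta$. Flow balance gives $\gamma_1\le\alpha$, then $\gamma_{k+1}\le\eta\gamma_k$ for $k+1<K$, and $(1-\eta)\gamma_K\le\eta\gamma_{K-1}$. So $\gamma_k\le2\eta^{k-1}\alpha$.

Let $\beta_k$ be the part of $\alpha_k$ that occurs while $b_1\ge1$. Then
$$\sum_k\beta_k\le\eta\sum_{k\ge1}r^k\gamma_k\le4\eta r\alpha.$$
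When $b_1=0$, a transmission of $N_3$ collides with probability at least $\lambda_1$. So $\alpha_{k+1}\ge\lambda_1(\alpha_k-\beta_k)$ for $k<K$, and
$$\alpha_K\ge\lambda_1^K\theta_3-4\eta r(K\theta_3+\alpha_K).$$
Since $\eta rK=o(\lambda_1^K)$, we obtain $\theta_3\le2\lambda_1^{-K}\alpha_K$. ∎

From now on $\lambda_2=1/(100r)$. The next two lemmas use channel capture, an idea exploited for other backoff rules in [9] and for saturated nodes in [11].

Let $\{i,j\}=\{1,2\}$. A *turn* of $N_i$ may be started whenever $b_i=0$ and $q_i>0$. When $N_i$ collides, the following slots, up to and including its next transmission, form a *gap*. The gap is *broken* if another node transmits in it. The turn ends with the slot in which a gap is broken, or as soon as $q_i=0$.

During a turn, $N_i$ transmits in every slot outside the gaps, and each gap has mean length at most $r$. Every transmission of $N_j$ either collides or ends the turn. So the mean number of slots of the turn with $b_j=k$ is at most $1/\lambda_j$ for $k=0$, and at most $r^k$ for $0<k<K$.

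**Lemma 2.** *With probability at least $0.08$, no gap is broken in the first $M^{9/8}$ slots of a turn. This holds from any starting state, and also if $N_3$ is absent.*

*Proof.* In a gap with $b_j=k\ge1$, another node transmits with probability at most $w=r^{-k}+\eta$ per slot. So the gap is broken with probability at most
$$\frac{w}{w+(1-w)/r}\le\min\{0.7,\ r^{1-k}+\eta r\}.\tag{14}$$
For each $k$, at most one gap is opened by a collision that raises $b_j$ to $k$. None of these gaps is broken with probability at least
$$0.3\prod_{k=2}^K(1-2^{1-k}-\eta r)\ge0.086-o(1).$$
Every other gap is opened by $N_3$ alone, or while $b_j=K$. The expected number of such gaps that are broken is at most
$$100\eta r+\sum_{k=1}^{K-1}\eta r^k(r^{1-k}+\eta r)+\Big(\eta+\frac1M\Big)M^{9/8}\Big(\frac rM+\eta r\Big)=O(M^{-1/8}).\qquad∎$$

Call a slot *wasted* if neither $N_1$ nor $N_2$ succeeds in it.

**Lemma 3.** *For $i\in\{1,2\}$, every integer $L\in[M,M^{9/8}]$ and every stationary law,*
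$$\Pr(\text{the slot is wasted and }q_i>L)\le75M/L+o(1).$$

*Proof.* Run the stationary chain. Whenever $N_i$ succeeds outside a turn, in a slot that began with $q_i>L$, start a turn and cut it off after $L$ slots. The queue cannot empty earlier, so by Lemma 2 the turn has mean length at least $0.08L$.

By *frequency* we mean the upper limit of the expected number of occurrences per slot. Turns are disjoint, so they start with frequency $\tau\le1/(0.08L)$.

A wasted slot inside a turn opens a gap or lies in one. Such slots have frequency at most $(r+1)(K\tau+1/M+\eta)=o(1)$.

Now consider slots outside turns with $q_i>L$. If $N_j$ is silent in such a slot, then $N_i$ succeeds and starts a turn with probability at least $1/(2M)$. So these silent slots have frequency at most $2M\tau$. If such a slot is wasted although $N_j$ transmits, then $N_j$ collides. The next slot is then one of the silent slots just counted, with probability at least $1/2$. So these collisions have frequency at most $4M\tau$. The total is at most $6M\tau\le75M/L$. ∎

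Fix $L_0=\lceil40000M\rceil$. Call a state *quiet* if $b_1=K$ and $q_2=0$.

**Lemma 4.** *Suppose that $N_3$ is absent and $q_1,q_2\le L_0$. With probability at least $c\lambda_1^K$, a quiet state is reached within $CM$ slots.*

*Proof.* We use four consecutive steps. Each takes at most $CM$ slots, so the queues remain $O(M)$.

*Step 1: reach $b_1=0$.* Let $\sigma$ be the time needed. Before $\sigma$, each slot in which $N_2$ is silent gives $N_1$ a success with probability at least $1/M$. So the mean number of these slots is at most $M$. Each collision is followed by such a slot with probability at least $1/2$, so the mean number of collisions is at most $2M$. All other slots are successes of $N_2$. Thus
$$\mathbb E\min(\sigma,t)\le3M+L_0+\lambda_2\,\mathbb E\min(\sigma,t)$$
for every $t$. Hence $\sigma\le CM$ with probability at least $1/2$.

*Step 2: reach $(b_1,b_2)=(0,K)$.* For $k=b_2+1,\dots,K$ in order, we require two events. First, $N_1$ receives a packet in the slot of the next transmission of $N_2$. This has probability $\lambda_1$ and leads to the stages $(1,k)$. Second, $N_1$ retransmits strictly before $N_2$. By (14) with $\eta=0$, all requirements hold with probability at least $0.08\lambda_1^K$.

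The required arrivals are independent of the waiting times, and the winner of a race between geometric times is independent of its duration. So the conditional mean duration is at most $100r+\sum_{k<K}r^k+Kr\le2M$. The step is therefore completed within $4M$ slots with probability at least $0.04\lambda_1^K$.

*Step 3: reach $b_2=0$ with $q_2\ge100M/r$.* The time of the next transmission of $N_2$ is geometric with mean $M$, and is independent of all arrivals. Until then $N_1$ is alone. When alone, it transmits on average at most $q_1+0.98t$ times in $t$ slots.

Put $t_1=\lceil20000M\rceil$. For a suitable $t_2\le CM$, the lone node $N_1$ is therefore silent in at least $M$ slots of $(t_1,t_2]$ on average. Each slot of this interval is the transmission time of $N_2$ with probability at least $c/M$. So, with probability at least $c$, that transmission falls in the interval and succeeds. Independently, with probability $1-o(1)$, node $N_2$ has received more than $100M/r+1$ packets by time $t_1$.

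*Step 4: reach a quiet state.* Now $100M/r\le q_2\le C_1M$ for an absolute constant $C_1$. Start a turn of $N_2$, and put $T=\lceil4C_1M\rceil$. With probability at least $0.08$, no gap is broken within $T$ slots.

Among the first $T$ slots of the turn, the mean number without a success of $N_2$ is at most $(r+1)(K+T/M)=o(T)$. So, with probability $1-o(1)$, both this number and the number of arrivals at $N_2$ are below $T/4$. An unbroken turn must then end with $q_2=0$ before time $T$.

Such a turn lasts at least $100M/r$ slots. The mean number of slots of the turn with $b_1<K$ is at most $3M/r$, so this number is below $100M/r$ with probability at least $0.97$. Thus the turn ends in a quiet state within $T$ slots with probability at least $0.05-o(1)$. ∎

**Lemma 5.** *From a quiet state with $q_3=\infty$, the mean number of successes of $N_3$ in the next $M$ slots is at least $c\eta^2M$.*

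*Proof.* Put $m=\lfloor M/2\rfloor$. With probability at least $1/4$, node $N_1$ is silent for $2m$ slots. Given this event, $N_2$ and $N_3$ behave as a two-node network, which we now consider.

Until $N_3$ transmits, $N_2$ sends each packet on arrival. So, with probability at least $c\eta$, the first transmission of $N_3$ occurs within $m$ slots and succeeds. It leaves $q_2=0$ and $b_2=b_3=0$. It suffices to show that $N_3$ then has $\lfloor\eta m/8\rfloor$ successes within $m$ further slots, with probability at least $1/2$.

In these slots the mean number of collisions is at most $\eta m$. The probability that a retransmission of $N_2$ collides is thus at most $\eta^2m=o(1)$. Until that happens, $q_2$ grows only in collision slots and in stage $1$. The mean number of arrivals in those slots is at most $\eta m(1+\lambda_2r)\le M^{1/8}$. Hence $q_2\le M^{1/4}$ throughout, with probability $1-o(1)$.

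Suppose that $q_2\le M^{1/4}$ just after a transmission of $N_3$. The time to its next transmission is geometric with some parameter $\eta'\le\eta$. Let $I_t$ indicate that $N_2$, running alone, transmits in the $t$-th slot. Then $\sum_{t\le T}\mathbb EI_t\le q_2+\lambda_2T$ for all $T$. Summation by parts bounds the next collision probability of $N_3$ by
$$\sum_{t\ge1}\eta'(1-\eta')^{t-1}\,\mathbb EI_t\le\eta'q_2+\lambda_2\le2\lambda_2.$$

Stop the process at the first transmission of $N_3$ after which $q_2>M^{1/4}$. In the stopped process, the mean time spent on each packet of $N_3$ is at most $\sum_{k\ge0}(2\lambda_2)^kr^k/\eta\le2/\eta$. So, with probability at least $3/4$, within $m$ slots either $\lfloor\eta m/8\rfloor$ packets are delivered or the process stops. Stopping within $m$ slots has probability $o(1)$. ∎

*Proof of Theorem 8.* If $\lambda_2=0$ and the network starts empty, $N_2$ is absent. Lemma 1 gives $\theta_3<\lambda_3$, so $N_3$ is overloaded by Theorem 1(b).

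For $\lambda_2=1/(100r)$ we check Theorem 1(a). Note that $\lambda_1+\lambda_2\le0.985$. Take a pure stationary law with a saturated node.

If $N_1$ or $N_2$ is saturated, Lemma 3 with $L=\lfloor M^{9/8}\rfloor$ gives
$$\theta_1+\theta_2=1-o(1)>\lambda_1+\lambda_2+\lambda_3.$$

Otherwise only $N_3$ is saturated. Then $\theta_1=\lambda_1$ and $\theta_2=\lambda_2$, and we must show that $\theta_3>\lambda_3$. Suppose that $\theta_3\le\lambda_3$. A slot is wasted with probability at least $0.015$, so Lemma 3 gives
$$\Pr(q_1\le L_0,\ q_2\le L_0)\ge0.01.$$
For $k<K$ we have $\Pr(b_3=k)=\alpha_kr^k/\eta\le\lambda_3r^k/\eta$. Hence
$$\Pr\big(r^{b_3}<M^{1/8}\big)\le2\lambda_3M^{1/8}/\eta=o(1).$$
So, with probability at least $0.005$, both queues are at most $L_0$ and $N_3$ transmits with probability at most $1/M$ per slot.

From such a state, $N_3$ stays silent for the $CM$ slots of Lemma 4 with probability at least $c$, independently of the random choices of the other nodes. A quiet state is thus reached within $CM$ slots with probability at least $c\lambda_1^K$. By the strong Markov property and Lemma 5, the mean number of successes of $N_3$ in $(C+1)M$ slots is at least $c\lambda_1^K\eta^2M$. Stationarity now gives
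$$\theta_3\ge c\lambda_1^K\eta^2\ge c\,\eta M^{-29/32}=cM^{1/32}\lambda_3.$$
For large $M$ this contradicts $\theta_3\le\lambda_3$. Hence the network is stable. ∎
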